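# Interlacing and Optimality of Unconstrained Pulse Trains in Models of Bergman Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Townsend and Seron showed that a single insulin pulse minimises the peak glucose of the Bergman minimal model, among pulses respecting a lower bound, when its response has four interlaced extrema. We treat $N$ disjoint pulses with free delivery times, durations and magnitudes. Our models have one glucose compartment, whose uptake increases with glucose and is affine in finitely many positive filters of the input. We prove that $3N+1$ interlaced extrema guarantee local optimality, for every disturbance and lower bound, if and only if insulin acts through a single kernel which is a Pólya frequency function of order $3N$. They then guarantee optimality among all inputs with one pulse in each of $N$ given windows, and they are necessary for strict local optimality whenever the peak exceeds the steady state. For the Bergman model, the least number of interlaced extrema which guarantees optimality among all trains of $N$ disjoint pulses is $\max\{4,4N-1\}$. For the Hovorka model with its published parameters and unrestricted meal and bolus sizes, no number suffices, even for one pulse.

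## I. Introduction

In type one diabetes, insulin must limit the rise of plasma glucose after a meal without later causing hypoglycaemia. These aims conflict, because insulin acts slowly and cannot be withdrawn once delivered. The conflict bounds the performance of any artificial pancreas, and low order models allow the bound to be described exactly.

Our starting point is the Bergman minimal model [2], in the form studied in [1]:
$$
\begin{aligned}
\dot z&=-dz+dk(\bar u+u), & \dot y&=-cy+cz,\\
\dot x&=-ax+aby, & \dot g&=-(x+G)g+E+r .
\end{aligned}\tag{1}
$$
Here:

- $g$ is the plasma glucose concentration and $r$ is the glucose absorbed from meals;
- $\bar u$ is the constant basal input, which sets the steady state $g_0$, and $u$ is the bolus input;
- $z$, $y$ and $x$ describe subcutaneous insulin, plasma insulin and insulin action;
- $a,b,c,d,k,E$ and $G$ are positive constants.

When started from steady state, (1) is an instance of
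$$
\dot g=r-\varphi(g)-\sum_{j=1}^{J}\psi_j(g)\,(K_j*u),\qquad g(0)=g_0. \tag{2}
$$
Indeed, take $J=1$, $\varphi(g)=E(g/g_0-1)$, $\psi_1(g)=g$, and let $K_1$ be the impulse response from $u$ to $x$. Model (2) also permits non-linear uptake, general absorption profiles and several channels of insulin action. We wish to minimise the maximum of $g$ subject to $g\ge\lambda$.

A limitation of this kind for linear positive systems appears in [3]. For (1), Townsend, Seron and Goodwin [4] characterised optimal pulses of fixed duration by three interlaced extrema. They also gave $2N+1$ interlaced extrema as a sufficient condition for $N$ pulses of a common fixed duration. Townsend and Seron [1, Theorem 18] freed the duration of a single pulse and obtained a criterion with four extrema. Single pulses of prescribed total dose, in the Bergman and Magdelaine models, were treated in [5]. Both [1] and [4] suggest that the criterion should carry over to other models, and [1] supports this with simulations of the Hovorka model [6].

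We determine how far the criterion of [1] extends, both in the number of pulses and in the model. The inputs are trains of $N$ disjoint pulses with all $3N$ parameters free.

Theorem 14 concerns models (2) satisfying the monotonicity and positivity assumptions of Section II. It shows that $3N+1$ interlaced extrema guarantee local optimality, for every disturbance and lower bound, exactly when the sum in (2) reduces to one term whose kernel is a Pólya frequency function of order $3N$. In these models the same condition gives global optimality when each pulse has its own time window. It is also necessary for strict local optimality, provided the peak exceeds $g_0$.

Theorem 15 removes the windows. For the Bergman model the number of extrema needed to guarantee global optimality is then exactly $\max\{4,4N-1\}$. Thus the necessary and the sufficient counts agree for one or two pulses and for no larger number. Theorem 19 shows that the criterion fails for the Hovorka model as stated in [1] whenever two of its rate constants differ, as the published ones do. That counterexample uses very large meals and boluses.

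Sufficiency is proved, as in [1] and [4], by counting the crossings of two responses. The underlying variation diminishing property is classical [7]; see [8], [9] for its role in systems theory. For necessity we adapt the Gaussian smoothing argument of Jones and Karlovitz [10], who related alternation to sign changes in linear approximation; see also [11]. Tangent space arguments, and gaps between necessary and sufficient alternation counts, are familiar from splines with free knots [12]. The converse part of Theorem 14 rests on two observations. Firstly, under a large bolus the sensitivity of $g$ reproduces the insulin kernel. Secondly, a bound on sign changes for short pulse trains forces total positivity of that kernel.

### Notation

The response to $u$ is $g_u$, extended by $g_0$ to $t<0$, and its *peak* is $\gamma(u):=\sup_t g_u(t)$. We write $\chi_A$ for the characteristic function of $A$, $\delta_s$ for the unit mass at $s$, $\|\cdot\|$ for the supremum norm and $\Gamma_\sigma$ for the centred Gaussian density of variance $\sigma$. The number of sign changes of $f$, zeros being ignored, is $S(f)$. An upper bound on $S$ is preserved by pointwise limits.

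## II. Assumptions and Preliminaries

We assume that $g_0>0$ and that (2) has the following properties.

- **(A1)** The functions $\varphi$ and $\psi_j$ are $C^1$ and non-decreasing on $\mathbb R$, and $g_0$ is the unique zero of $\varphi$. For $g>0$, each $\psi_j(g)>0$ and $\sum_j\psi_j'(g)>0$.
- **(A2)** Each $K_j$ is bounded, continuous and integrable on $\mathbb R$, zero on $(-\infty,0]$ and positive on $(0,\infty)$.

A *disturbance* is a bounded measurable function $r\ge0$ which tends to zero at infinity. The lower bound always satisfies $0<\lambda<g_0$.

**Definition 1 (Separable Model).** The *action curve* at level $g$ is $\Phi_g:=\sum_j\psi_j(g)K_j$. The model is *separable*, with *kernel* $K:=\Phi_{g_0}$, if $\Phi_g=\psi(g)K$ for all $g>0$ and some positive function $\psi$.

**Definition 2 (Pulse Trains).** The set $\mathcal P_N$ consists of the inputs
$$
u=\sum_{i=1}^N\hat u_i\chi_{[\alpha_i,\beta_i)},\qquad \hat u_i>0,\quad 0<\alpha_1<\beta_1<\dots<\alpha_N<\beta_N .
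$$
We regard it as an open subset of $\mathbb R^{3N}$. Given $0=T_0<T_1<\dots<T_N=\infty$, the inputs with $T_{i-1}<\alpha_i<\beta_i<T_i$ for every $i$ form a *schedule*.

Schedules are open and cover $\mathcal P_N$. For $N=1$ the only schedule is $\mathcal P_1$.

**Definition 3 (Optimal Input).** An input is *admissible* if $g_u\ge\lambda$ for all $t$. An admissible $u\in\mathcal U\subset\mathcal P_N$ is *optimal in* $\mathcal U$ if $\gamma(u)\le\gamma(v)$ for every admissible $v\in\mathcal U$. It is *strictly optimal* if the inequality is strict for $v\ne u$. It is *(strictly) locally optimal* if it is (strictly) optimal in some neighbourhood.

In [1] inputs must be *proper*, that is, admissible with $\lambda$ attained. In the Bergman model an admissible input can be scaled up to a proper one without raising its peak, so the lowest peak is the same.

**Definition 4 (Interlacing).** An admissible input *has $m$ interlaced extrema* if there are times $t_1<\dots<t_m$ at which $g_u$ takes the values $\lambda$ and $\gamma(u)$ alternately, beginning with either.

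A kernel $K$ is a *Pólya frequency function of order $n$*, or $PF_n$, if $\det[K(t_i-s_j)]_{i,j=1}^m\ge0$ whenever $m\le n$, $t_1<\dots<t_m$ and $s_1<\dots<s_m$. Convolutions of one-sided exponentials are $PF_n$ for every $n$ [7]. Hence the Bergman model is separable and its kernel is $PF_n$ for every $n$. We use four classical facts.

**Theorem 5.**

1. [7, Ch. 5, Theorem 3.1] If $K$ satisfies (A2) and is $PF_n$, and $f$ is a compactly supported step function with $S(f)\le n-1$, then $S(K*f)\le S(f)$.
2. [7, Ch. 5, Theorem 3.1] If $f$ is bounded, continuous and not identically zero, then $\Gamma_\sigma*f$ has at most $S(f)$ real zeros.
3. [13] Let $f_1,\dots,f_m$ be smooth, and suppose that for each $i\le m$ the Wronskian of $f_1,\dots,f_i$ vanishes nowhere on $\mathbb R$. Then $\det[f_i(s_j)]\ne0$ for all $s_1<\dots<s_m$.
4. [14, Ch. 3] Let $V$ be an $n$-dimensional space of continuous functions on a compact interval, no non-zero element of which has $n$ zeros. If a continuous $e\neq 0$ does not take the values $\pm\|e\|$ alternately at $n+1$ points, then $\|e+f\|<\|e\|$ for some $f\in V$.

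Move the parameters of $u\in\mathcal P_N$ by $\varepsilon$ times a fixed vector and call the result $u_\varepsilon$. Then $(u_\varepsilon-u)/\varepsilon$ converges weakly to a measure $\mu$, which we call the *direction* of the perturbation. This identifies $\mathbb R^{3N}$ linearly with
$$
\mathcal T(u):=\operatorname{span}\{\delta_{\alpha_i},\ \chi_{[\alpha_i,\beta_i)},\ \delta_{\beta_i}:1\le i\le N\}.
$$

**Lemma 6 (Basic Properties).** Fix a disturbance and let $u,v\in\mathcal P_N$.

1. The response $g_u$ exists for all time, is at least $g_0$ on $[0,\alpha_1]$ and tends to $g_0$.
2. $\|g_v-g_u\|\le C_u\|v-u\|_1$, where $C_u$ does not depend on $v$.
3. If $v$ is admissible and $0<\theta<1$, then $g_{\theta v}>\lambda$ for all $t$.
4. For each direction $\mu\in\mathcal T(u)$, the quotients $(g_{u_\varepsilon}-g_u)/\varepsilon$ are uniformly bounded for small $\varepsilon$. They converge locally uniformly to the solution $\eta_\mu$ of
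$$
\dot\eta=-\Big(\varphi'(g_u)+\sum_j\psi_j'(g_u)\,K_j*u\Big)\eta-(\Phi_{g_u(t)}*\mu)(t),\qquad\eta(0)=0. \tag{3}
$$

*Proof.* By monotonicity,
$$
\tfrac{d}{dt}|g_u-g_0|\le-|\varphi(g_u)|+|r-\Phi_{g_0}*u|
$$
almost everywhere. The last term is bounded and tends to zero, and $|\varphi|$ is bounded away from zero outside each neighbourhood of $g_0$. This gives existence and convergence. Before $\alpha_1$ we have $\dot g_u\ge-\varphi(g_u)$, so $g_u\ge g_0$ there.

The difference $D:=g_v-g_u$ is $C^1$ and satisfies
$$
\dot D=-HD-\big(\Phi_{g_u(t)}*(v-u)\big)(t),\qquad D(0)=0. \tag{4}
$$
Here $H(t)\ge0$ is the mean of $\varphi'+\sum_j\psi_j'\cdot(K_j*v)(t)$ between $g_u(t)$ and $g_v(t)$, and is continuous. Part 2 follows with $C_u=\sum_j\|\psi_j(g_u)\|\,\|K_j\|_1$.

In the corresponding equation for $g_{\theta v}-g_v$, the forcing term is $(1-\theta)(\Phi_{g_v(t)}*v)(t)$. It is positive once the first pulse of $v$ has begun, and Part 1 covers earlier times. This proves Part 3.

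Finally, take $v=u_\varepsilon$ in (4) and divide by $\varepsilon$. As the $K_j$ are continuous, the coefficient and forcing term converge locally uniformly to those of (3). With Part 2 this gives Part 4. ∎

**Lemma 7 (Descent).** Let $f:\mathbb R\to[\ell_-,\ell_+]$ be continuous and, outside a bounded set, bounded away from both $\ell_-$ and $\ell_+$. Suppose $f_\varepsilon\to f$ uniformly and $(f_\varepsilon-f)/\varepsilon\to\eta$ locally uniformly, with $\eta$ continuous. If $\eta<0$ wherever $f=\ell_+$ and $\eta>0$ wherever $f=\ell_-$, then $\ell_-<\inf f_\varepsilon\le\sup f_\varepsilon<\ell_+$ for small $\varepsilon>0$.

*Proof.* The set $\{f=\ell_+\}$ is compact, so $\eta\le-\delta<0$ on a bounded open neighbourhood of it. There $f_\varepsilon\le\ell_+-\varepsilon\delta/2$ for small $\varepsilon$. Elsewhere $f$ is bounded away from $\ell_+$, and uniform convergence applies. The lower bound is symmetric. ∎

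## III. Optimal Pulse Trains

Put $m_N:=\max\{4,4N-1\}$. We begin by counting the crossings of two inputs and of their responses.

**Lemma 8.** Let $u,v\in\mathcal P_N$. If they lie in a common schedule, then $S(v-u)\le3N-1$. In all cases $S(v-u)\le m_N-2$.

*Proof.* In each window of a schedule there are at most four end points of pulses, and so at most three intervals on which $v-u$ is a non-zero constant. This proves the first claim, and the second for $N=1$.

Let $N\ge2$. The end points of $u$ and $v$ determine at most $4N-1$ bounded intervals, so $S(v-u)\le4N-2$. Suppose equality holds. Then the end points are distinct, and $v-u$ is non-zero with alternating signs on these intervals.

Say that $v$ starts first. While the first pulse of $v$ is on alone, the next end point is either the last of all or the start of a pulse of $u$, since otherwise $v-u$ would vanish on the next interval. In the second case $v-u$ becomes negative. That pulse of $u$ must then end before the pulse of $v$ does, or the sign would not change. The first pulse of $v$ is now on alone again. It therefore lasts until the final end point, which contradicts $N\ge2$. ∎

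**Lemma 9.** Suppose the model is separable with a $PF_n$ kernel. If $g_u>0$ and $S(v-u)\le n-1$, then $S(g_v-g_u)\le n-1$.

*Proof.* By (4), the function $Z:=D\exp\int_0^tH$ vanishes at $0$, and $\dot Z$ is a negative function times $K*(v-u)$. Suppose $Z$ alternates in sign at $0<t_1<\dots<t_m$. The mean value theorem on $(0,t_1),(t_1,t_2),\dots$ gives $m$ points at which $\dot Z$ alternates in sign. Hence $S(D)\le S(K*(v-u))\le n-1$, by Theorem 5(1). ∎

### A. Sufficiency

**Proposition 10.** Suppose the model is separable with a $PF_n$ kernel. Let $\mathcal U$ be a schedule and $n=3N$, or let $\mathcal U=\mathcal P_N$ and $n=m_N-1$. Then every admissible $u\in\mathcal U$ with $n+1$ interlaced extrema is optimal in $\mathcal U$.

*Proof.* Suppose $v\in\mathcal U$ is admissible and $\gamma(v)<\gamma(u)$. By Lemma 6, for $\theta<1$ close to $1$ the input $\theta v\in\mathcal U$ satisfies $\lambda<g_{\theta v}<\gamma(u)$ everywhere. Thus $g_{\theta v}-g_u$ is positive at the minima of $g_u$ and negative at its maxima, and so has at least $n$ sign changes. This contradicts Lemmas 8 and 9. ∎

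### B. Necessity

A variation of the response may vanish on a whole interval, because a pulse has no effect before it is delivered. Theorem 5(4) therefore does not apply directly. Following [10], we first smooth the problem.

**Proposition 11.** Suppose the model is separable with a $PF_{3N}$ kernel, and let $\mathcal U\subset\mathcal P_N$ be open. Suppose the inputs optimal in $\mathcal U$ form a non-empty compact set $\mathcal S$, with common peak $\gamma>g_0$. Then some $u\in\mathcal S$ has $3N+1$ interlaced extrema.

*Proof.* Choose a compact neighbourhood $\mathcal K\subset\mathcal U$ of $\mathcal S$ on which all responses are positive. Put $\hat g:=(\gamma+\lambda)/2$ and $\rho:=(\gamma-\lambda)/2$. If $v\in\mathcal K$ and $\|g_v-\hat g\|\le\rho$, then $v$ is admissible with peak at most $\gamma$, so $v\in\mathcal S$. Hence $\|g_v-\hat g\|\ge\rho$ on $\mathcal K$, with equality exactly on $\mathcal S$.

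Let $v_\sigma$ minimise $\|\Gamma_\sigma*g_v-\hat g\|$ over $\mathcal K$, and put $e_\sigma:=\Gamma_\sigma*g_{v_\sigma}-\hat g$. By Lemma 6, the responses to inputs in $\mathcal K$ form a compact set of uniformly continuous functions. So $\Gamma_\sigma*g_v\to g_v$ uniformly in $t$ and $v\in\mathcal K$ as $\sigma\to0$. Along a sequence $\sigma\to0$ we therefore have $v_\sigma\to u\in\mathcal S$ and $e_\sigma\to g_u-\hat g$ uniformly.

For small $\sigma$ in this sequence, $v_\sigma$ is interior to $\mathcal K$. Since $|g_0-\hat g|<\rho$, there is also a fixed compact interval $I$ outside which $|e_\sigma|$ is bounded away from $\|e_\sigma\|$.

Fix such a $\sigma$, let $\mu\in\mathcal T(v_\sigma)$ be non-zero, and let $\eta_\mu$ be the corresponding variation of $g_{v_\sigma}$. Small perturbations of $v_\sigma$ share a schedule with it, so Lemmas 6, 8 and 9 give $S(\eta_\mu)\le3N-1$. Moreover $\eta_\mu\not\equiv0$. Otherwise (3) would give $K*\mu=0$, which is impossible because the Fourier transform of $K$ is non-zero near the origin and that of $\mu$ is a non-zero entire function. By Theorem 5(2), the functions $\Gamma_\sigma*\eta_\mu$ form a $3N$-dimensional space in which no non-zero element has $3N$ zeros.

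Suppose $e_\sigma$ does not take the values $\pm\|e_\sigma\|$ alternately at $3N+1$ points. Theorem 5(4), applied on $I$, gives $\mu$ such that $\Gamma_\sigma*\eta_\mu$ and $e_\sigma$ have opposite signs wherever $|e_\sigma|=\|e_\sigma\|$. By Lemma 6(4), $\Gamma_\sigma*\eta_\mu$ is the locally uniform derivative of the smoothed response in the direction $\mu$. Lemma 7 then contradicts the minimality of $v_\sigma$.

So $e_\sigma$ alternates at $3N+1$ points of $I$. Along a subsequence these converge to $t_1\le\dots\le t_{3N+1}$, at which $g_u-\hat g$ takes the values $\pm\rho$ alternately. As $\rho>0$, the limits are distinct. ∎

### C. Models in Which Interlacing Suffices

The next lemma turns a sign pattern of the action curves into a disturbance for which interlacing fails to give optimality.

**Lemma 12.** Let $u\in\mathcal P_N$, $\mu\in\mathcal T(u)$ and $0<\lambda<g_0<\gamma$. Let $t_1<\dots<t_m$, where $m\ge2$, and let $\ell_1,\dots,\ell_m$ be alternately $\lambda$ and $\gamma$. Suppose $(\Phi_{\ell_i}*\mu)(t_i)$ is positive when $\ell_i=\gamma$ and negative when $\ell_i=\lambda$. Then for all large $M$ there is a disturbance for which $Mu$ is admissible, has $m$ interlaced extrema and is not locally optimal.

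*Proof.* The hypothesis forces $t_1>\alpha_1$. Choose a $C^1$ function $p$ which equals $g_0$ outside a compact subset of $(\alpha_1,\infty)$, satisfies $p(t_i)=\ell_i$, and lies in $(\lambda,\gamma)$ at all other times. Set
$$
r(t):=\dot p(t)+\varphi(p(t))+M(\Phi_{p(t)}*u)(t). \tag{5}
$$
Outside the compact set, $r=M\Phi_{g_0}*u$ is non-negative and tends to zero. On that set, $r>0$ for large $M$. So $r$ is a disturbance, and $g_{Mu}=p$.

Put $A(t):=\sum_j\psi_j'(p(t))(K_j*u)(t)$ and $B(t):=(\Phi_{p(t)}*\mu)(t)$. Both are continuous, $A\ge0$ and $A(t_i)>0$. By (3), the variation of $g_{Mu}$ in the direction $M\mu$ is
$$
\eta(t)=-\int_0^tMB(s)\exp\Big(-\int_s^t\big(\varphi'(p)+MA\big)\Big)\,ds .
$$
Take $t=t_i$, and choose $\delta>0$ with $A\ge\delta$ on $[t_i-\delta,t_i]$. The range $s<t_i-\delta$ contributes $O(Me^{-M\delta^2})$. On the rest, substitute $s=t_i-s'/M$ and use dominated convergence. This gives
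$$
\eta(t_i)\to-B(t_i)/A(t_i)\qquad(M\to\infty).
$$
For large $M$, then, $\eta$ is negative at every global maximum of $p$ and positive at every global minimum. By Lemma 7, there are admissible inputs arbitrarily near $Mu$ with a lower peak. ∎

**Lemma 13.** Suppose $K$ satisfies (A2) and $S(K*\mu)\le3N-1$ for all $u\in\mathcal P_N$ and $\mu\in\mathcal T(u)$. Then $K$ is $PF_{3N}$.

*Proof.* Put $n:=3N$, $K_\sigma:=\Gamma_\sigma*K$ and $\partial:=d/dt$.

*Part 1: if $P$ is a real polynomial of degree less than $n$, then $S(P(\partial)K_\sigma)\le n-1$.* Fix $u\in\mathcal P_N$. A polynomial annihilated by all of $\mathcal T(u)$ vanishes at each $\alpha_i$, at each $\beta_i$ and at a point between them. If its degree is less than $n$, it is zero. Since $\dim\mathcal T(u)=n$, there are therefore $\mu_0,\dots,\mu_{n-1}\in\mathcal T(u)$ such that, for $0\le i<n$, the moment $\int s^i\,d\mu_j$ is $1$ if $i=j$ and $0$ otherwise.

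For $h>0$, let $\mu_j^h$ be the image of $\mu_j$ under $s\mapsto hs$. All of these measures belong to $\mathcal T(u(\cdot/h))$. By Taylor's theorem,
$$
j!\,(-h)^{-j}(K_\sigma*\mu_j^h)(t)=K_\sigma^{(j)}(t)+O(h^{n-j}).
$$
Hence, as $h\to0$, $P(\partial)K_\sigma$ is a pointwise limit of functions $\Gamma_\sigma*(K*\mu)$ with $\mu\in\mathcal T(u(\cdot/h))$. Each has at most $n-1$ sign changes, by hypothesis and Theorem 5(2).

*Part 2: if $P\ne0$ has degree less than $m\le n$, then $P(\partial)K_\sigma$ has at most $m-1$ zeros.* Let $f:=P(\partial)K_{\sigma/2}$. Its Fourier transform is not identically zero near the origin, so $f\not\equiv0$. As $f$ and all its derivatives tend to zero at $\pm\infty$, each differentiation increases the number of sign changes by at least one. Part 1 applies to $\partial^{n-m}f$, so $S(f)+n-m\le n-1$. Now apply Theorem 5(2) to $P(\partial)K_\sigma=\Gamma_{\sigma/2}*f$.

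*Part 3: the minors.* Fix $t_1<\dots<t_m$ with $m\le n$, and put $f_i(s):=K_\sigma(t_i-s)$. If the Wronskian of $f_1,\dots,f_i$ vanished at $s$, some non-zero $P$ of degree less than $i$ would make $P(\partial)K_\sigma$ vanish at $t_1-s,\dots,t_i-s$. Part 2 excludes this. By Theorem 5(3), $\det[K_\sigma(t_i-s_j)]\ne0$ for all $\sigma>0$ and all increasing $(t_i)$ and $(s_j)$.

These parameters form a connected set, so for each $m$ the sign of the determinant is constant. For $s_j=j$ and $t_i=i+\frac12$, the matrix $[K(t_i-s_j)]$ is triangular with positive diagonal. As $K_\sigma\to K$ pointwise, the constant sign is positive. Letting $\sigma\to0$ shows that $K$ is $PF_n$. ∎

### D. Amalgamation

**Theorem 14.** Let $N\ge1$ and suppose (2) satisfies (A1) and (A2). The following are equivalent.

- **(a)** For every $\lambda\in(0,g_0)$ and every disturbance, each admissible $u\in\mathcal P_N$ with $3N+1$ interlaced extrema is locally optimal.
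- **(b)** For every $\lambda\in(0,g_0)$ and every disturbance, each such $u$ is optimal in every schedule which contains it.
- **(c)** The model is separable and its kernel is $PF_{3N}$.

When these hold, every strictly locally optimal $u\in\mathcal P_N$ with $\gamma(u)>g_0$ has $3N+1$ interlaced extrema.

*Proof.* Proposition 10 shows that (c) implies (b), and (b) implies (a) because schedules are open and cover $\mathcal P_N$. The last assertion is Proposition 11 with $\mathcal S=\{u\}$.

Assume (a). Let $0<\lambda<g_0<\gamma$ and suppose $\Phi_\lambda$ and $\Phi_\gamma$ are not proportional. Then there are $s_1>s_2>0$ with
$$
\Phi_\lambda(s_1)\Phi_\gamma(s_2)\ne\Phi_\lambda(s_2)\Phi_\gamma(s_1).
$$
Take $u\in\mathcal P_N$ with $\beta_1-\alpha_1=s_1-s_2$, and put $t_*:=\alpha_1+s_1$. Some combination $\mu$ of $\delta_{\alpha_1}$ and $\delta_{\beta_1}$ satisfies $(\Phi_\gamma*\mu)(t_*)=1$ and $(\Phi_\lambda*\mu)(t_*)=-1$. By continuity, any $3N+1$ times close to $t_*$ meet the hypothesis of Lemma 12. This contradicts (a).

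Hence $\Phi_\lambda$ and $\Phi_\gamma$ are proportional whenever $0<\lambda<g_0<\gamma$. By continuity in $g$, all $\Phi_g$ with $g>0$ are proportional, so the model is separable.

Now suppose $K*\mu$ alternates in sign at $3N+1$ points, for some $u\in\mathcal P_N$ and $\mu\in\mathcal T(u)$. Assign the level $\gamma$ to the points where it is positive and $\lambda$ to the others. Lemma 12 again contradicts (a). Thus $S(K*\mu)\le3N-1$ always, and Lemma 13 gives (c). ∎

### E. Optimality Without a Schedule

**Theorem 15.** Let $N\ge1$ and $m_N=\max\{4,4N-1\}$.

1. Suppose the model is separable with a $PF_{m_N-1}$ kernel, as the Bergman model is. Then every admissible $u\in\mathcal P_N$ with $m_N$ interlaced extrema is optimal in $\mathcal P_N$.
2. In the Bergman model, for every $\lambda\in(0,g_0)$, there are a disturbance and an admissible input in $\mathcal P_N$ which has $m_N-1$ interlaced extrema and is not optimal in $\mathcal P_N$.

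*Proof.* Part 1 is contained in Proposition 10. For Part 2, write the model as $\dot g=w-h_ug$, where $w:=E+r$, $h_u:=h_0+K_1*u$ and $h_0:=E/g_0$. Put $\kappa:=\int K_1$ and choose $U$ with $\lambda(h_0+\kappa U)>E$.

We first choose $u,v\in\mathcal P_N$ attaining the bound of Lemma 8. All pulses of $u$ have magnitude $U$. If $N=1$, let $v$ have magnitude $2U$ and lie strictly inside the pulse of $u$. If $N\ge2$, place $N-1$ pulses of $v$, of magnitude $2U$, strictly inside the first pulse of $u$. Let the last pulse of $v$ have magnitude $U/2$, start after the first pulse of $u$ has ended, and contain the other pulses of $u$ in its interior.

In both cases $v-u$ has alternating signs on $m_N-1$ successive compact intervals $I_i$, which we choose to contain no end points of pulses. Let $T$ be later than every end point.

Put $h_1:=h_0+2\kappa U$. Choose $\ell>\max\{g_0,\lambda h_1/h_0\}$ and $\gamma>\ell h_1/h_0$. Let $p$ be a $C^1$ function on $[0,T]$ which rises monotonically from $g_0$ to $\ell$ before any pulse begins, and afterwards equals $\ell$ outside the $I_i$. If $v>u$ on $I_i$, let $p$ stay in $[\ell,\gamma]$ there and attain $\gamma$. If $v<u$ on $I_i$, let $p$ stay in $[\lambda,\ell]$ there and attain $\lambda$.

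Now stretch time. Put $u_L(t):=u(t/L)$, $v_L(t):=v(t/L)$ and
$$
w(t):=\begin{cases}L^{-1}\dot p(t/L)+h_{u_L}(t)\,p(t/L), & t\le LT,\\ E, & t>LT.\end{cases}
$$
Then $g_{u_L}(t)=p(t/L)$ on $[0,LT]$. Both $h_{u_L}$ and $h_{v_L}$ take values in $[h_0,h_1]$. As $L\to\infty$, we have $h_{u_L}(Ls)\to h_0+\kappa u(s)$ uniformly for $s\in\bigcup I_i\cup[T,\infty)$, and likewise for $v$.

We claim that, for large $L$ and some $\delta>0$,
$$
w\ge E\quad\text{and}\quad\lambda h_{v_L}\le w\le(\gamma-\delta)h_{v_L}\quad\text{for all }t. \tag{6}
$$
There are five cases for $s=t/L$.

- On the initial rise, $h_{u_L}=h_{v_L}=h_0$ and $h_0p\le w\le h_0p+O(1/L)$, with $g_0\le p\le\ell$.
- At the other points of $[0,T]$ outside the $I_i$, we have $\max\{E,\lambda h_1\}<\ell h_0\le w\le\ell h_1<\gamma h_0$.
- On an $I_i$ where $v>u$, the limit of $w$ is at least $\ell h_0$ and at most $\gamma(h_0+\kappa u)<\gamma(h_0+\kappa v)$.
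- On an $I_i$ where $v<u$, the limit of $w$ is at most $\ell h_1$ and at least $\lambda(h_0+\kappa U)>\max\{E,\lambda(h_0+\kappa v)\}$.
- For $s>T$, both $w/h_{v_L}$ and $w/h_{u_L}$ tend uniformly to $g_0$.

This proves (6). So $r=w-E$ is a disturbance and, taking $\delta<\gamma-g_0$, the response $g_{v_L}$ cannot leave $[\lambda,\gamma-\delta]$. By the last case, $g_{u_L}$ stays in $[\lambda,\gamma]$ after $LT$. Thus $u_L$ is admissible, has $m_N-1$ interlaced extrema and has a higher peak than $v_L$. ∎

For $N\ge3$ we have $m_N-1\ge3N+1$, so the input just constructed is locally but not globally optimal. For $N=2$ we have $m_N=3N+1=7$, and the criterion retains the form it has in [1].

**Corollary 16.** Suppose the model is separable with a $PF_{3N}$ kernel. Let $\mathcal U$ be a schedule, or let $\mathcal U=\mathcal P_N$ with $N\le2$. Suppose $\mathcal U$ contains a strictly optimal input whose peak exceeds $g_0$. Then an admissible $u\in\mathcal U$ is that input if and only if it has $3N+1$ interlaced extrema.

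*Proof.* The strictly optimal input has these extrema by Theorem 14. Any admissible input in $\mathcal U$ with these extrema is optimal by Theorem 14 or 15, and so coincides with it. ∎

**Remark 17.** The case $N=1$ of the Bergman model is the criterion of [1, Theorem 18], with one correction. Optimality is defined strictly in [1], but interlacing does not imply uniqueness. To see this, use (5) to produce a response whose interlaced extrema all precede $\beta_1$. A small change in $\beta_1$ then alters neither the peak nor the minimum. This is why our sufficiency statements assert optimality rather than strict optimality.

## IV. Application to Other Models

### A. One Glucose Compartment

Theorem 14 decides the matter for some natural modifications of (1).

**Corollary 18.** Keep $\varphi$ and $\psi_1(g)=g$ from the Bergman model.

1. If $K_1(t)=t^\nu e^{-at}$ for $t>0$, where $\nu,a>0$, then (a) and (b) of Theorem 14 hold if and only if $\nu$ is an integer or $\nu\ge3N-2$.
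2. If the dose is divided between two routes, so that $K_1(t)=a^2te^{-at}+\tilde a^2te^{-\tilde at}$ with $\log(\tilde a/a)>1$, then (a) fails for every $N$.
3. If a second channel is added, with $\psi_2=1$ and $K_2$ satisfying (A2) and not proportional to $K_1$, then (a) fails for every $N$.

*Proof.* For $n\ge2$, the first kernel is $PF_n$ if and only if $\nu$ is an integer or $\nu\ge n-2$. The two directions are due to Karlin and Khare respectively [15, Theorems 1.2 and 1.7].

For the second kernel, the two terms are equal at $t_0=2\log(\tilde a/a)/(\tilde a-a)$. There $(\log K_1)''=-t_0^{-2}+(\tilde a-a)^2/4>0$. So $K_1$ is not log-concave, and hence not $PF_2$.

In the third case $\Phi_g=gK_1+K_2$, so the model is not separable. ∎

Taking $\nu=3N-\frac32$ gives a model in which the criterion holds for $N$ pulses and fails for $N+1$.

### B. The Hovorka Model

After division by the distribution volume, the Hovorka model as stated in [1, Section V] reads
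$$
\begin{aligned}
\dot g&=r+E(1-x_3)-f(g)-x_1g+lq,\\
\dot q&=x_1g-(l+x_2)q .
\end{aligned}\tag{7}
$$
Here $E,l>0$, and $f$ is Lipschitz, non-decreasing and non-negative for $g\ge0$. The insulin actions are
$$
x_i=\bar x_i+K_i*u,\qquad K_i(t)=a_ib_i\int_0^te^{-a_i(t-s)}K_0(s)\,ds,\qquad i=1,2,3.
$$
The constants $a_i,b_i$ are positive, the $\bar x_i\ge0$ are the basal values, and the impulse response $K_0$ of plasma insulin satisfies (A2). The system starts at its basal equilibrium $(g_0,q_0)$. The values in [6] include $a_1=0.006$ and $a_3=0.03\ \mathrm{min}^{-1}$.

Model (7) is not of the form (2). However, $x_1$ multiplies $g$ while $x_3$ does not, which suggests the obstruction found in Corollary 18(3).

**Theorem 19.** Suppose $a_1\ne a_3$. For every $\lambda\in(0,g_0)$ and every $m\ge2$, there are a disturbance and an admissible single pulse input to (7) which has $m$ interlaced extrema and is not locally optimal. Indeed, there are proper pulses arbitrarily close to it with a lower peak.

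*Proof.* *Part 1: the perturbation.* Let $u:=\chi_{[1,2)}$ and $\xi_i:=K_i*u$. For real $\rho$ and $\tau$, put
$$
\zeta_i(t):=\rho\,\xi_i(t)+\tau K_i(t-2).
$$
As $t\downarrow2$, the ratio $K_1(t-2)/K_3(t-2)$ tends to $a_1b_1/(a_3b_3)$. This differs from $\xi_1(2)/\xi_3(2)$, because $\xi_i(2)/(a_ib_i)$ is a strictly decreasing function of $a_i$. So at some time after $2$, the map $(\rho,\tau)\mapsto(\zeta_1,\zeta_3)$ is onto $\mathbb R^2$.

We may therefore fix $\tau$, $\rho_-$ and an interval $I=[T_1,T_2]\subset(2,\infty)$ such that
$$
\zeta_1>0\quad\text{and}\quad\lambda\zeta_1+E\zeta_3<0\quad\text{on }I\text{ when }\rho=\rho_-. \tag{8}
$$
Choose $\rho_+>\rho_-$ so large that $\lambda\zeta_1+E\zeta_3>0$ on $I$ when $\rho=\rho_+$. Then $\zeta_1>0$ on $I$ for every $\rho\in[\rho_-,\rho_+]$.

*Part 2: the disturbance on $[0,T_2]$.* The input will be $Mu$, with $M$ large. Below, $C$ denotes constants independent of $M$. On $[0,T_2]$ each $\xi_i$ lies between positive multiples of $\int_0^tK_0*u$, so $\xi_i\le C\xi_j$ for all $i,j$.

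Fix $t_1<\dots<t_m$ in the interior of $I$. Let $p=g_0$ on $[0,T_1]$ and at $T_2$. Let $p(t_i)$ be alternately $\lambda$ and $M^2$, and interpolate $\log p$ linearly. Then $|\dot p/p|\le C\log M$. For large $M$ it follows that
$$
|\dot p/p|\le\tfrac12M\min\{\xi_1,\xi_2\}\quad\text{on }[0,T_2]. \tag{9}
$$
Set $g=p$, solve the second equation of (7) for $q\geq0$, and define $r$ by the first.

We shall use the following elementary bound: if $\dot X=-BX+F$ with $B\ge0$ and $|F|\le C'B$, then $|X|\le\max\{|X(0)|,C'\}$. The ratio $q/p$ satisfies such an equation with $F=x_1$ and $B=l+x_2+\dot p/p\ge l+M\xi_2/2$. Hence $q/p\le C$.

On $[2,T_2]$ we now have
$$
r/p\ge M\xi_1/2-E/\lambda-lC>0
$$
for large $M$. On $[0,2]$ the equilibrium equations give
$$
r=M(g_0\xi_1+E\xi_3)-l(q-q_0),\qquad\dot q\le Mg_0\xi_1-(l+\bar x_2)(q-q_0).
$$
Since $\xi_1$ is non-decreasing on $[0,2]$, the second relation yields $l(q-q_0)\le Mg_0\xi_1$. So $r\ge0$ there too.

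*Part 3: the disturbance after $T_2$.* For $t>T_2$, solve (7) with
$$
r:=M(g_0\xi_1+E\xi_3)+l(q_0-q)^+,
$$
and regard the resulting $r\ge0$ as a fixed function of time. The equations become
$$
\begin{aligned}
\dot g&=-(f(g)-f(g_0))-x_1(g-g_0)+l(q-q_0)^+,\\
\dot q&=x_1(g-g_0)-(l+x_2)(q-q_0)+M(g_0\xi_1-q_0\xi_2).
\end{aligned}
$$
The first shows that $g\ge g_0$. Together they give, almost everywhere,
$$
\tfrac{d}{dt}\big(g+(q-q_0)^+\big)\le Mg_0\xi_1,\qquad
\tfrac{d}{dt}(q_0-q)^+\le-l(q_0-q)^++Mq_0\xi_2 .
$$
Thus $g_0\le g\le CM$ for $t\ge T_2$, the function $q$ is bounded, and $r$ is bounded and tends to zero. For large $M$, the input $Mu$ is admissible, has peak $M^2$ and has $m$ interlaced extrema.

*Part 4: a better pulse.* For $\rho\in[\rho_-,\rho_+]$ and small $\varepsilon>0$, let
$$
v:=M(1+\varepsilon\rho)\chi_{[1,\,2+\varepsilon\tau)},\qquad\Delta_i:=K_i*(v-Mu),\qquad\tilde x_i:=x_i+\Delta_i .
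$$
Let $(D,Q)$ be the change in $(g,q)$ when $Mu$ is replaced by $v$. Then
$$
\begin{aligned}
\dot D&=-(\theta+\tilde x_1)D+lQ-g\Delta_1-E\Delta_3,\\
\dot Q&=\tilde x_1D-(l+\tilde x_2)Q+g\Delta_1-q\Delta_2,
\end{aligned}
$$
where $\theta(t)$ lies between $0$ and the Lipschitz constant of $f$. Hence
$$
\tfrac{d}{dt}(|D|+|Q|)\le2g|\Delta_1|+q|\Delta_2|+E|\Delta_3| .
$$
For fixed $M$ this gives $\|D\|+\|Q\|=O(\varepsilon)$, uniformly in $\rho$. The same estimate shows that $\inf g_v$ is continuous in $\rho$.

On $[0,T_2]$ we have $|\Delta_i|\le C\varepsilon M\xi_1$, and $\Delta_i/(\varepsilon M)\to\zeta_i$ uniformly as $\varepsilon\to0$. In particular, $\tilde x_i=\bar x_i+M\xi_i(1+O(\varepsilon))$. Write $(D,Q)=\varepsilon p\,(\eta,\omega)$ on this interval. Then
$$
\begin{aligned}
\dot\eta&=-(\theta+\tilde x_1+\dot p/p)\,\eta+l\omega-(\Delta_1+E\Delta_3/p)/\varepsilon,\\
\dot\omega&=-(l+\tilde x_2+\dot p/p)\,\omega+\tilde x_1\eta+(\Delta_1-q\Delta_2/p)/\varepsilon .
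\end{aligned}
$$
By (9), for small $\varepsilon$ the two damping coefficients are at least $M\xi_1/4$ and $l+M\xi_2/4$ respectively. Apply the elementary bound of Part 2, estimating the contribution of $l\omega$ separately by its integral. This gives
$$
|\omega(t)|\le C\big(1+\max_{[0,t]}|\eta|\big),\qquad|\eta(t)|\le C+l\int_0^t|\omega| .
$$
By Gronwall's inequality, $\eta$ and $\omega$ are bounded independently of $M$, $\varepsilon$ and $\rho$.

Let $t\in I$. On $[t-M^{-1/2},t]$ the function $\log p$ varies by at most $CM^{-1/2}\log M$. So on that interval, as $M\to\infty$ and $\varepsilon\to0$,
$$
\dot\eta=-M\xi_1(t)\,\eta-M\big(\zeta_1(t)+E\zeta_3(t)/p(t)\big)+o(M).
$$
Integrating over it gives, uniformly in $t\in I$ and $\rho\in[\rho_-,\rho_+]$,
$$
\eta(t)=-\frac{\zeta_1(t)+E\zeta_3(t)/p(t)}{\xi_1(t)}+o(1).
$$

By Part 1 we can now fix a large $M$ and some $\delta\in(0,g_0-\lambda)$ such that the following hold for all small $\varepsilon$.

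- On $\{t\in I:p\ge M\}$, we have $D<0$ for every $\rho\in[\rho_-,\rho_+]$.
- On $\{t\in I:p\le\lambda+\delta\}$, we have $D>0$ for $\rho=\rho_-$ and $D<0$ for $\rho=\rho_+$.

Outside the first set $g\le CM<M^2$, and outside the second $g\ge\lambda+\delta$. Since $\|D\|=O(\varepsilon)$, for small $\varepsilon$ every $v$ has peak below $M^2$. Moreover, $\inf g_v>\lambda$ for $\rho=\rho_-$ and $\inf g_v<\lambda$ for $\rho=\rho_+$. For some intermediate $\rho$ the infimum equals $\lambda$, and it is attained in $I$. This $v$ is proper, and it tends to $Mu$ as $\varepsilon\to0$. ∎

**Remark 20.** The construction uses unphysiologically large inputs, and it uses the fact that $E(1-x_3)$ is not truncated at zero in (7). It shows that the criterion is not a theorem for the model stated in [1]. It does not conflict with the simulations reported there.

## V. Conclusions and Further Work

Among the models (2) satisfying (A1) and (A2), the validity of the interlacing criterion for $N$ unconstrained pulses is decided by the action curves alone. They must share a single shape, and that shape must be $PF_{3N}$. In the Bergman model, $3N+1$ interlaced extrema certify optimality within a schedule, and exactly $\max\{4,4N-1\}$ are needed to certify it among all trains of $N$ disjoint pulses.

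We have not given conditions for an optimal train to exist or to be unique, and our necessity result does not describe every member of a set of tied optima. For $N\ge3$, it remains to find a test for global optimality when the number of interlaced extrema lies between $3N+1$ and $4N-2$. It also remains open whether the criterion holds for the Hovorka model once meals and boluses are confined to a physiological range.

## References

[1] C. Townsend and M. M. Seron, "Optimality of unconstrained pulse inputs to the Bergman minimal model," arXiv:1706.06990, 2017.

[2] R. N. Bergman, "Minimal model: perspective from 2005," *Hormone Research*, vol. 64, suppl. 3, pp. 8–15, 2005.

[3] G. C. Goodwin, A. M. Medioli, D. S. Carrasco, B. R. King and Y. Fu, "A fundamental control limitation for linear positive systems with application to type 1 diabetes treatment," *Automatica*, vol. 55, pp. 73–77, 2015.

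[4] C. Townsend, M. M. Seron and G. C. Goodwin, "Characterisation of optimal responses to pulse inputs in the Bergman minimal model," arXiv:1703.03134, 2017.

[5] C. Townsend, M. M. Seron and N. Magdelaine, "Optimal responses to constrained bolus inputs to models of T1D," arXiv:2205.04288, 2022.

[6] R. Hovorka et al., "Nonlinear model predictive control of glucose concentration in subjects with type 1 diabetes," *Physiological Measurement*, vol. 25, pp. 905–920, 2004.

[7] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.

[8] M. Margaliot and E. D. Sontag, "Revisiting totally positive differential systems: a tutorial and new results," arXiv:1802.09590, 2018.

[9] C. Grussler and R. Sepulchre, "Variation diminishing linear time-invariant systems," arXiv:2006.10030, 2020.

[10] R. C. Jones and L. A. Karlovitz, "Equioscillation under nonuniqueness in the approximation of continuous functions," *Journal of Approximation Theory*, vol. 3, pp. 138–145, 1970.

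[11] F. Deutsch, G. Nürnberger and I. Singer, "Weak Chebyshev subspaces and alternation," *Pacific Journal of Mathematics*, vol. 89, no. 1, 1980.

[12] D. Braess, *Nonlinear Approximation Theory*. Springer, 1986.

[13] G. Pólya, "On the mean-value theorem corresponding to a given linear homogeneous differential equation," *Transactions of the American Mathematical Society*, vol. 24, pp. 312–324, 1922.

[14] E. W. Cheney, *Introduction to Approximation Theory*. McGraw-Hill, 1966.

[15] A. Khare, "Multiply positive functions, critical exponent phenomena, and the Jain–Karlin–Schoenberg kernel," arXiv:2008.05121, 2020.
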